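\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,times}
\bibpunct{(}{)}{;}{a}{,}{,}
\newcommand{\bD}{\boldsymbol{D}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\bf A Short Proof of the Type II Error Bound for a Differentially Private Regression Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analysts who test hypotheses through a privacy-protecting server need to know how often the test misses a real effect. For their differentially private test of a regression coefficient, Barrientos, Reiter, Machanavajjhala and Chen give an explicit bound on the limiting probability of this error. We derive the bound from one inequality: the private critical value is less than the Gaussian critical value plus the Laplace critical value. The proof is elementary, covers every significance level, and gives a sharper bound. The original bound follows for all levels up to $\alpha_0\approx0.55$, once a boundary case omitted from its formula is restored. We show that at each larger level the original bound has counterexamples.
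\end{abstract}

\section{Introduction}

Agencies that hold confidential records may let analysts test hypotheses without showing them the data. Differential privacy \citep{dmns} limits what the answers disclose, but the noise it requires reduces power. It is useful to bound this loss before spending any privacy budget.

\citet{brmc}, henceforth BRMC, build a private test for a regression coefficient from the subsample and aggregate technique of \citet{nrs}. Their statistic is a scaled sum of truncated $t$-statistics plus Laplace noise. Its privacy, their Theorem 1, is immediate from the construction. Their main analytical result, Theorem 2, bounds the limiting probability of type II error. They observe that this limit is the probability of the acceptance interval under a shifted Laplace law, and we start from the same observation. The substance of the theorem is then an upper bound on the critical value, which is a quantile of a convolution of many truncated Gaussian laws and a Laplace law.

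In this article, we bound that quantile without evaluating the convolution. First, removing the truncation can only enlarge the tails, because a binomial histogram is unimodal. Second, the Gaussian and Laplace quantiles can be added, because a sum of two numbers takes the sign of the one with larger absolute value. These two steps need no restriction on the parameters and no division into cases.

The argument also shows exactly which significance levels the theorem covers. BRMC state it with no restriction on the level $\alpha$. It holds for all choices of the tuning parameters if and only if $\alpha\le\alpha_0\approx0.55$, apart from a boundary case in which the printed right-hand side is zero. We prove a bound that is valid for every $\alpha\in(0,1)$, includes the boundary case, and implies theirs throughout $(0,\alpha_0]$.

The original proof is in an online supplement that was not available to us, so we make no line-by-line comparison with it. We know of no other proof; later work on private testing, such as \citet{av}, \citet{pb} and \citet{ksgb}, analyzes different statistics. Our two steps belong to the theory of peakedness begun by \citet{birnbaum}. The first could also be deduced from Birnbaum's comparison argument and the Gaussian isoperimetric inequality \citep{st,borell}, neither of which we use. When the two summands are rescalings of one symmetric log-concave law, the second follows from \citet{proschan}; see \citet{ibragimov} for its formulation in terms of quantiles. We need two different laws and give a direct proof, without claiming that the inequality is new. Widening a Gaussian interval to allow for Laplace noise is itself a familiar device \citep[e.g.,][]{kv}. A union bound justifies it at the price of a factor of two in the level, a loss that our argument avoids.

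Section \ref{review} collects background facts, and Section \ref{statistic} describes the test. Section \ref{theory} contains the proof and the counterexamples. Section \ref{conclusion} closes with a numerical comparison.

\section{Review of Unimodality and Hazard Rates}\label{review}

Call a density \emph{symmetric unimodal} if it is even and nonincreasing on $[0,\infty)$. Mixtures of such densities are symmetric unimodal. So are their convolutions \citep{wintner}: each factor is a mixture of centered uniform densities, and two centered uniform densities convolve to a centered trapezoid or triangle.

If $W$ has a positive density $f$, its hazard rate is $h(x)=f(x)/P\{W>x\}$. For $s>0$,
\begin{equation}\label{hazard}
\frac{P\{W>x+s\}}{P\{W>x\}}=\exp\left(-\int_0^s h(x+u)\,du\right).
\end{equation}
Since $1/h(x)=\int_0^\infty f(x+u)/f(x)\,du$, the hazard rate is nondecreasing when $\log f$ is concave, as for a Laplace law. It is strictly increasing when $\log f$ is strictly concave, as for a Gaussian law.

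\section{The Differentially Private Test Statistic}\label{statistic}

We wish to test $H_0:\beta_j=0$ against $H_1:\beta_j\ne0$ in a linear regression on $n$ records. Fix an integer $M\ge1$, a truncation level $a>0$ and a privacy budget $\epsilon>0$, and write
\[
\tau_c(x)=\max\{-c,\min(x,c)\},\qquad m=\sqrt M a,\qquad b=\frac{2a}{\epsilon\sqrt M}.
\]
The records are split at random into subsets $\bD_1,\dots,\bD_M$ of nearly equal size. With $T(\bD_l)$ the $t$-statistic for $\beta_j$ in $\bD_l$, the released value is
\[
\bar T^{t,\epsilon}=\frac1{\sqrt M}\sum_{l=1}^M\tau_a\bigl(T(\bD_l)\bigr)+\eta,
\]
where $\eta$ is independent noise with density $e^{-|x|/b}/(2b)$. For a fixed partition, changing one record moves the scaled sum by at most $2a/\sqrt M=\epsilon b$, and so changes the output density by a factor of at most $e^\epsilon$. Averaging over partitions gives $\epsilon$-differential privacy, as BRMC show.

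Let $Z,Z_1,\dots,Z_M$ be standard Gaussian variables, independent of each other and of $\eta$, and put $S=M^{-1/2}\sum_l\tau_a(Z_l)$. The reference distribution of BRMC is the law of $S+\eta$. At level $\alpha\in(0,1)$, the critical value $r$ therefore solves
\begin{equation}\label{critical}
P\{S+\eta>r\}=\alpha/2.
\end{equation}
Let $\mathbb T_{t,\epsilon}$ be the indicator of the acceptance event $|\bar T^{t,\epsilon}|<r$.

From here on, all probabilities are conditional on the design matrix and the assignment of records to subsets. BRMC phrase their Assumption A1 as a Gaussian approximation. They apply it by treating the $T(\bD_l)$ as independent Gaussian variables of variance one, whose means vanish under $H_0$ and diverge with $n$ under $H_1$. We need only the following limiting form.

\medskip
\noindent{\bf Assumption A1.} {\it The statistics $T(\bD_1),\dots,T(\bD_M)$ are independent. As $n\to\infty$, each converges in distribution to ${\rm N}(0,1)$ under $H_0$, and in probability to ${\rm sign}(\beta_j)\cdot\infty$ under $H_1$.}
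\medskip

Under $H_0$ and {\bf A1}, $\bar T^{t,\epsilon}$ converges in distribution to $S+\eta$, which has a positive density. The exact finite-sample critical values thus converge to $r$, and using them in place of $r$ changes none of the limits below.

\section{Theoretical Properties}\label{theory}

We first bound $r$ and then read off the type II error bound. These two subsections form the complete proof. The last subsection shows that the range of levels cannot be enlarged.

\subsection{The critical value of $\bar T^{t,\epsilon}$}

\begin{lemma}\label{untruncate}
For every $x\ge0$, $P\{S+\eta>x\}\le P\{Z+\eta>x\}$.
\end{lemma}

\begin{proof}
We raise the truncation level while holding the noise fixed. Put $\xi=\sqrt M\eta$, $w=\sqrt Mx$ and
\[
Q(c)=P\Bigl\{\xi+\sum_{l=1}^M\tau_c(Z_l)>w\Bigr\},\qquad c>0.
\]
The claim is that $Q(a)\le\lim_{c\to\infty}Q(c)$, so it suffices to prove $Q'\ge0$.

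Let $f$ be the continuous density of $V=\xi+\sum_{l\ge2}\tau_c(Z_l)$. For $|v|\ne c$, the derivative of $\tau_c(v)$ in $c$ is ${\rm sign}(v)\mathbb I_{\{|v|>c\}}$. As $\xi$ has a bounded continuous density, we may condition on the $Z_l$ and differentiate under the expectation. The $M$ resulting terms are equal, and
\[
Q'(c)=M\,P\{Z_1>c\}\,\bigl[f(w-c)-f(w+c)\bigr].
\]
Let $U$ be an independent uniform variable on $[-c,c]$. The bracket equals $-2c\,g'(w)$, where $g(v)=(2c)^{-1}\int_{v-c}^{v+c}f$ is the density of $V+U$. It remains to see that $g$ is symmetric unimodal.

Condition on the set $K=\{l\ge2:|Z_l|>c\}$, which leaves the summands independent. Those indexed by $K$ equal $\pm c$ with equal probabilities. The density of their sum plus $U$ is a centered ${\rm Binomial}(|K|,1/2)$ histogram with adjacent bars of width $2c$, and so is symmetric unimodal. The other summands are $\xi$ and standard Gaussian variables conditioned to lie in $[-c,c]$, all symmetric unimodal. Convolving, and then mixing over $K$, shows that $g$ is symmetric unimodal.
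\end{proof}

Let $t=\log(1/\alpha)$, and let $z>0$ be the usual two-sided Gaussian critical value. Then
\[
P\{Z>z\}=P\{\eta>bt\}=\alpha/2.
\]

\begin{lemma}\label{add}
For every $\alpha\in(0,1)$, $P\{Z+\eta>z+bt\}<\alpha/2$.
\end{lemma}

\begin{proof}
Put $X=Z-z$, $Y=\eta-bt$ and $\kappa=\alpha/(2-\alpha)$. For $s>0$, equation \eqref{hazard} and symmetry give
\[
\frac{P\{X>s\}}{\alpha/2}=\frac{P\{Z>z+s\}}{P\{Z>z\}}
<\frac{P\{Z>-z+s\}}{P\{Z>-z\}}=\frac{P\{X<-s\}}{1-\alpha/2}.
\]
Thus $P\{X>s\}<\kappa P\{X<-s\}$, and in the same way $P\{Y>s\}\le\kappa P\{Y<-s\}$. By independence, we may apply these inequalities at $s=|Y|$ and $s=|X|$, respectively. Ties have probability zero, so
\begin{align*}
P\{X+Y>0\}&=P\{X>|Y|\}+P\{Y>|X|\}\\
&<\kappa P\{X<-|Y|\}+\kappa P\{Y<-|X|\}=\kappa P\{X+Y<0\}.
\end{align*}
Hence $P\{X+Y>0\}<\kappa/(1+\kappa)=\alpha/2$.
\end{proof}

The two lemmas and \eqref{critical} give, for all $(\alpha,M,a,\epsilon)$,
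\begin{equation}\label{key}
r<z+bt.
\end{equation}

\subsection{Asymptotic power of $\bar T^{t,\epsilon}$}

Under $H_1$ and {\bf A1}, every truncated statistic converges in probability to ${\rm sign}(\beta_j)a$. Since $\eta$ is symmetric, the type II error probability converges to $G(r)$, where
\begin{equation}\label{G}
G(x)=P\{|m+\eta|<x\}=
\begin{cases}
\frac12\bigl(e^{x/b}-e^{-x/b}\bigr)e^{-m/b}, & 0\le x\le m,\\[3pt]
1-\frac12e^{-x/b}\bigl(e^{m/b}+e^{-m/b}\bigr), & x\ge m.
\end{cases}
\end{equation}
The function $G$ is strictly increasing.

BRMC express their bound through $r^*=-\log(\alpha)\bigl(2a/(\epsilon\sqrt M)+1\bigr)=t+bt$. To compare this with \eqref{key}, we ask when $z\le t$, that is, when $t+\log P\{|Z|>t\}\le0$. This function of $t$ is strictly concave, starts at zero with slope $1-\sqrt{2/\pi}>0$, and tends to $-\infty$. It therefore has a single positive zero $t_0\approx0.597$, and
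\[
z\le t\quad\Longleftrightarrow\quad\alpha\le\alpha_0:=e^{-t_0}\approx0.55.
\]

\begin{theorem}\label{main}
Assume $H_1$ and {\bf A1}, and let $M$, $a$ and $\epsilon$ be arbitrary. For every $\alpha\in(0,1)$,
\begin{equation}\label{new}
\lim_{n\to\infty}E\{\mathbb T_{t,\epsilon}\}<G(z+bt).
\end{equation}
For every $\alpha\le\alpha_0$, it follows that
\begin{align}\label{old}
\lim_{n\to\infty}E\{\mathbb T_{t,\epsilon}\}
&<\mathbb I_{\{r^*\le\sqrt Ma\}}\,\frac12\left(\alpha^{-1-\epsilon\sqrt M/(2a)}-\alpha^{1+\epsilon\sqrt M/(2a)}\right)e^{-\epsilon M/2}\notag\\
&\quad+\mathbb I_{\{r^*>\sqrt Ma\}}\left(1-\frac12\alpha^{1+\epsilon\sqrt M/(2a)}\left[e^{\epsilon M/2}+e^{-\epsilon M/2}\right]\right).
\end{align}
\end{theorem}

\begin{proof}
The limit is $G(r)$, so \eqref{key} gives \eqref{new}. If $\alpha\le\alpha_0$, then $G(z+bt)\le G(r^*)$. Substituting $m/b=\epsilon M/2$ and $e^{-r^*/b}=\alpha^{1+\epsilon\sqrt M/(2a)}$ into \eqref{G} shows that $G(r^*)$ is the right-hand side of \eqref{old}.
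\end{proof}

Inequality \eqref{old} is Theorem 2 of BRMC with two changes. Their square bracket has a minus sign, so \eqref{old} is slightly stronger. Also, both of their indicators use strict inequalities. At $r^*=\sqrt Ma$ their right-hand side is then zero although the limit is positive, so this case must be assigned to one of the branches, as we have done.

\medskip
\noindent{\bf Remark.} If only \eqref{old} is wanted, and only for $\alpha\le0.078$, the usual exponential-moment argument can replace both lemmas. For $\lambda>0$ we have $Ee^{\lambda S}<e^{\lambda^2/2}$, because $E\cosh(u\tau_a(Z))<E\cosh(uZ)$ for $u>0$. If $bt\ge1/2$, use $P\{\eta>x\}\le\frac12e^{-x/b}$; otherwise, use $P\{\eta>x\}\le e^{-tx}$. Each holds for all real $x$. Taking $x=r^*-S$ and averaging gives
\[
2P\{S+\eta>r^*\}<
\begin{cases}
\exp\bigl(-t-t/b+1/(2b^2)\bigr), & bt\ge1/2,\\
2\exp(-t^2/2), & bt<1/2.
\end{cases}
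\]
Both expressions are at most $e^{-t}=\alpha$, since $t\ge2.55$. Hence $r<r^*$ and $G(r)<G(r^*)$.

\subsection{The range of significance levels}

The restriction $\alpha\le\alpha_0$ cannot be removed by any proof.

\begin{theorem}\label{sharp}
Assume $H_1$ and {\bf A1}. For every $\alpha\in(\alpha_0,1)$ and $\epsilon>0$, there are $M$ and $a$ for which $r^*<\sqrt Ma$ and \eqref{old} is false.
\end{theorem}

\begin{proof}
Here $z>t$. The standard deviation $\sigma_a$ of $\tau_a(Z)$ tends to one as $a\to\infty$, so we can fix $a$ with $\sigma_az>t$. Let $M\to\infty$. Then $b\to0$, and the central limit theorem shows that $S+\eta$ converges in distribution to ${\rm N}(0,\sigma_a^2)$. Thus $r\to\sigma_az$, while $r^*\to t$ and $m\to\infty$. For all large $M$ we have $r^*<r<m$, and the limiting error $G(r)$ exceeds the claimed bound $G(r^*)$.
\end{proof}

These counterexamples lie in the first branch of \eqref{old}, which is identical to the first branch in BRMC. They occur even in the Gaussian intercept-only model, which satisfies {\bf A1} for every $M$.

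\section{Concluding Remarks}\label{conclusion}

Inequality \eqref{key} has a direct reading for analysts: truncation and noise together raise the usual critical value by less than the critical value of the noise alone. The resulting error bound can be evaluated without simulation and without access to the confidential data. For example, take $\alpha=0.05$, $\epsilon=1$, $M=25$ and $a=2$. Then $r^*\approx5.39$ and $z+bt\approx4.36$, and the bound on the limiting type II error falls from about $1.6\times10^{-3}$ in \eqref{old} to about $4.3\times10^{-4}$ in \eqref{new}.

\end{document}
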